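\documentclass[english]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\No}{{\mathbb{N}_0}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Mc}{\mathcal{M}}

\title{Recurrent neural networks approximate continuous functions\\ by adding hats}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abadie, Hutter, and B\"olcskei proved that every continuous function $f$ on $[-1,1]$ is the uniform limit of the outputs of one ReLU recurrent neural network, with hidden dimension at most $5320$ and weights at most $5(1+\|f\|_\infty)$. Their network simulates a machine that evaluates polynomials. We give a short proof that needs neither machines nor polynomials. There is one explicit sequence of hat functions such that every positive continuous function is the sum of a subsequence. The network runs through this sequence and, at each step, reads one bit telling it whether to add the current hat. It is written out in full, and has $11$ neurons and weights at most $\max\{4,1+\|f\|_\infty\}$. With one more neuron, all weights are at most $4$, whatever the size of $f$.
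\end{abstract}

\section{Introduction}\label{sec:introduction}

The work \cite{AHB} established a universal approximation theorem for recurrent neural networks (RNNs) in which the network does not depend on the accuracy. Classical results, for shallow networks \cite{Cybenko,HSW} as well as deep ones \cite{Yarotsky17}, have the logical form
\[
    \forall f\quad \forall \varepsilon\quad \exists\,\text{network}.
\]
So does the theorem of \cite{ZLZ} on repeated compositions of one block, since the block is chosen for a given number of repetitions. The paper \cite{HAB} proposed the order
\[
    \forall f\quad \exists\,\text{network}\quad \forall\varepsilon\quad \exists\,\text{runtime},
\]
and achieved it for polynomials. The main theorem of \cite{AHB} achieves it for all continuous functions on $[-1,1]$, with explicit bounds on hidden dimension and weights. Its proof introduces Turing machines with neural units, simulates them by RNNs, and builds a hierarchy of subroutines that evaluates Weierstrass approximants while keeping all intermediate values bounded.

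The closest subsequent work is that of Huang, Pang, and Ye \cite[Theorem~2]{HPY}, who give two further constructions, both valid in several variables. The first computes an envelope of cones from below on a register machine driven by a stream of digits, and comes with a convergence rate. The second is based on the tent map and has hidden dimension $8$ in the convention used here. This is smaller than ours, but the statement does not include the weight bound of \cite{AHB}.\footnote{Our account of \cite{HPY} rests on its main text. We have not seen its appendices, where the two constructions are carried out, and individual devices used below may also occur there.}

In this paper, we reprove the main theorem of \cite{AHB}, including both bounds, from two observations. First, a nonnegative continuous function is close to a sum of small hats $\max\{0,r-|x-a|\}$ \emph{without coefficients}: repeating a hat does the work of multiplying it by a number. Second, the order and timing of the summands do not matter, so the network never has to be steered to the hat that is needed next. It can let $(a,r)$ follow a fixed dense orbit and \emph{wait} for that hat to come by. The target function then only decides which hats are kept. There is no multiplication, no instruction set, and no work register to reset. As the partial sums increase, there is also no need to hold an old output while a new one is being prepared.

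Several of the ingredients are borrowed. Storing bits in a point of a Cantor set, and silencing a neuron by a negative input, go back to Siegelmann and Sontag \cite{SS}. Both \cite{AHB} and \cite{HPY} store the target in a real number, and the tent map and monotone approximation from below are used for the present problem in \cite{HPY}. Dense orbits on a torus were used for networks of fixed size, with other activation functions, in \cite{Yarotsky21,SYZ}. Selecting the terms of a fixed series block by block is a standard method in the theory of universal series, see \cite{GE}. Our contribution is to reduce the theorem to subseries of one series that an RNN generates directly.

Sections~\ref{sec:paradigm} and~\ref{sec:main} fix the model and state the results. Section~\ref{sec:hats} defines the hats, Section~\ref{sec:simulation} gives the network, and Section~\ref{sec:constructions} chooses the bits.

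\section{The RNN Approximation Paradigm}\label{sec:paradigm}

We use the model of \cite[Definitions~2.1 and~2.2]{AHB}, with scalar input and output. Let $\rho(v):=\max\{0,v\}$, applied to vectors coordinate by coordinate, and let $\|\cdot\|_\infty$ denote the supremum norm on $[-1,1]$.

\begin{definition}[RNN]\label{def:rnn}
An RNN $\Rc$ of hidden dimension $m(\Rc)=m$ consists of $A_h\in\R^{m\times m}$, $A_x,b_h\in\R^m$, $A_o\in\R^{1\times m}$, and $b_o\in\R$. Its weight magnitude $\Mc(\Rc)$ is the largest absolute value of an entry of these five arrays. On the input sequence $\Dc x:=(x,0,0,\ldots)$, its hidden states and outputs are
\[
    h[0]=\rho(A_xx+b_h),\qquad h[t+1]=\rho(A_hh[t]+b_h),\qquad (\Rc\Dc x)[t]=A_oh[t]+b_o,\qquad t\in\No.
\]
\end{definition}

The input is thus presented only once, and the same bias $b_h$ acts at every step, including the first. The goal is to make the whole output sequence converge to $f(x)$, uniformly in $x$. As in \cite{AHB}, weights are real numbers and arithmetic is exact.

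\section{Main Results}\label{sec:main}

The following statement contains \cite[Theorem~3.1]{AHB}, where the bounds are $m(\Rc)\le5320$ and $\Mc(\Rc)\le5(1+\|f\|_\infty)$.

\begin{theorem}\label{thm:main}
For every continuous $f:[-1,1]\to\R$ there is an RNN $\Rc$ with
\[
    m(\Rc)=11,\qquad \Mc(\Rc)\le\max\{4,\,1+\|f\|_\infty\},
\]
such that
\begin{equation}\label{eq:convergence}
    \lim_{t\to\infty}\ \sup_{x\in[-1,1]}\bigl|(\Rc\Dc x)[t]-f(x)\bigr|=0.
\end{equation}
\end{theorem}
\begin{proof}
Put $C:=1+\|f\|_\infty$. The function $f+C$ is positive, so by Theorem~\ref{thm:series} it is the sum of a uniformly convergent hat series. By Theorem~\ref{thm:simulation}, the partial sums of this series are the outputs of an RNN with $11$ neurons, weights at most $4$, and $b_o=0$. Change $b_o$ to $-C$.
\end{proof}

Only the output bias grows with $f$, and it can be traded for a neuron.

\begin{corollary}\label{cor:absolute}
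For every continuous $f:[-1,1]\to\R$ there is an RNN $\Rc$ with $m(\Rc)=12$ and $\Mc(\Rc)\le4$ that satisfies \eqref{eq:convergence}.
\end{corollary}
\begin{proof}
In the preceding proof, keep $b_o=0$ and add an isolated neuron with bias $1$, self-weight $\lambda:=1-1/C\in[0,1)$, and output weight $-1$. Its value at time $t$ is $1+\lambda+\cdots+\lambda^t$, which tends to $C$.
\end{proof}

Like \cite[Theorem~3.1]{AHB}, these statements assert no rate of convergence. Waiting for hats is slow, and we do not recover the separate results on rates in \cite{AHB,HPY}.

\section{Hat functions and hat series}\label{sec:hats}

The \emph{hat} with center $a$ and radius $r$ is the function
\[
    \Lambda_{a,r}(x):=\rho(r-|x-a|),\qquad x\in[-1,1].
\]
It is nonnegative, and identically zero if $r\le0$. One sequence of hats will serve for all target functions.

\begin{definition}[Hat series]\label{def:hat-series}
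For $t\in\No$, let
\[
    a_t:=\cos(2\pi\sqrt2\,t),\qquad r_t:=\cos(2\pi\sqrt3\,t),\qquad \varphi_t:=\Lambda_{a_t,r_t}.
\]
The hat series with bits $u\in\{0,1\}^{\No}$ is $\sum_j u_j\varphi_j$. Its partial sums are $S^u_t:=\sum_{0\le j<t}u_j\varphi_j$; in particular, $S^u_{-1}=S^u_0=0$.
\end{definition}

The only result we quote is Kronecker's theorem \cite[Theorem~442]{HW}: \emph{if $1,\theta_1,\theta_2$ are linearly independent over $\mathbb Q$, then for all $\xi_1,\xi_2\in\R$ and $\delta>0$ there are arbitrarily large $t\in\N$ such that $t\theta_1-\xi_1$ and $t\theta_2-\xi_2$ both lie within $\delta$ of an integer.}

\begin{lemma}\label{lem:return}
For all $a,r\in[-1,1]$ and $\varepsilon>0$, there are arbitrarily large $t$ with $\|\varphi_t-\Lambda_{a,r}\|_\infty\le\varepsilon$.
\end{lemma}
\begin{proof}
Write $a=\cos(2\pi\xi_1)$ and $r=\cos(2\pi\xi_2)$, and apply Kronecker's theorem with $(\theta_1,\theta_2)=(\sqrt2,\sqrt3)$ and $\delta=\varepsilon/(4\pi)$. For the resulting $t$, we have $\|\varphi_t-\Lambda_{a,r}\|_\infty\le|a_t-a|+|r_t-r|\le\varepsilon$.
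\end{proof}

\section{Simulation of hat series by RNNs}\label{sec:simulation}

We store the bits as the signs along an orbit of the map $s\mapsto3|s|-2$.

\begin{lemma}\label{lem:bits}
For every $u\in\{0,1\}^{\No}$ there are numbers $s_t\in[-1,1]$, $t\in\No$, such that
\[
    s_{t+1}=3|s_t|-2,\qquad s_t\ge\tfrac13\ \text{ if }u_t=1,\qquad s_t\le-\tfrac13\ \text{ if }u_t=0.
\]
\end{lemma}
\begin{proof}
Put $\sigma_t:=2u_t-1$ and $s_t:=2\sum_{k\ge0}3^{-k-1}\sigma_t\sigma_{t+1}\cdots\sigma_{t+k}$. Then $|s_t|\le1$ and $\sigma_ts_t=(2+s_{t+1})/3\ge1/3$. In particular $\sigma_ts_t=|s_t|$, and all three assertions follow.
\end{proof}

\begin{theorem}\label{thm:simulation}
For every $u\in\{0,1\}^{\No}$ there is an RNN $\Rc$ with $m(\Rc)=11$, $\Mc(\Rc)\le4$, and $b_o=0$, such that
\[
    (\Rc\Dc x)[t]=S^u_t(x),\qquad t\in\No,\quad x\in[-1,1].
\]
\end{theorem}
\begin{proof}
Take $(s_t)$ from Lemma~\ref{lem:bits} and fix $x\in[-1,1]$. The middle column below defines a vector $z_t\in[0,\infty)^{10}$. The right column defines an affine map $z\mapsto Wz+c$ on $\R^{10}$, which depends on neither $t$ nor $x$.
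\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|l|l}
    \hline
    \text{Coordinate} & \text{Value in } z_t & \text{Row of } Wz+c\\
    \hline
    X   & 1+x         & X\\
    A   & 1+a_t       & A'\\
    A'  & 1+a_{t+1}   & 2a_1(A'-1)-A+2\\
    R   & 1+r_t       & R'\\
    R'  & 1+r_{t+1}   & 2r_1(R'-1)-R+2\\
    P   & \rho(s_t)   & 3P+3Q-2\\
    Q   & \rho(-s_t)  & 2-3P-3Q\\
    V   & \rho(x-a_t) & X-A'\\
    Z   & S^u_t(x)-S^u_{t-1}(x) & (R-1)-(2V-X+A)-3Q\\
    Y   & S^u_{t-1}(x) & Y+Z\\
    \hline
\end{array}
\]
We claim that $z_{t+1}=\rho(Wz_t+c)$. This is immediate in the rows $X,A,R,V,Y$. In the rows $A',R'$, it is the identity $\cos((t+2)\theta)=2\cos\theta\cos((t+1)\theta)-\cos(t\theta)$. In the rows $P,Q$, it follows from $P+Q=|s_t|$ and Lemma~\ref{lem:bits}. Finally, since $|v|=2\rho(v)-v$, the row $Z$ of $Wz_t+c$ equals
\[
    r_t-|x-a_t|-3\rho(-s_t).
\]
If $u_t=1$, the last term vanishes, and applying $\rho$ gives $\varphi_t(x)$. If $u_t=0$, then $3\rho(-s_t)\ge1\ge r_t$, and applying $\rho$ gives $0$. In both cases the result is $u_t\varphi_t(x)=S^u_{t+1}(x)-S^u_t(x)$, which proves the claim.

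It remains to start the recursion. With $e_i$ the $i$-th unit vector of $\R^{10}$, we have $z_0=xe_1+w$, where
\[
    w:=\bigl(1,\ 2,\ 1+a_1,\ 2,\ 1+r_1,\ \rho(s_0),\ \rho(-s_0),\ 0,\ 0,\ 0\bigr)^{\mathsf T};
\]
here we used $\rho(x-a_0)=\rho(x-1)=0$. As in \cite{AHB,HPY}, a constant neuron lets the bias act as $w$ in the first step and as $c$ afterwards. Set
\[
    A_h:=\begin{pmatrix}W&c-w\\0&0\end{pmatrix},\qquad
    b_h:=\begin{pmatrix}w\\1\end{pmatrix},\qquad
    A_x:=\begin{pmatrix}e_1\\0\end{pmatrix},\qquad
    A_o:=\begin{pmatrix}e_9+e_{10}\\0\end{pmatrix}^{\!\mathsf T},\qquad b_o:=0.
\]
Then $h[0]=(z_0,1)$, and the claim gives $h[t]=(z_t,1)$ for all $t$ by induction. The output is $Z+Y=S^u_t(x)$. The entries of $W$, $c$, and $w$ lie in $[-3,3]$, $[-2,4]$, and $[0,2]$, respectively, so $\Mc(\Rc)\le4$.
\end{proof}

\section{Hat series constructions}\label{sec:constructions}

We first show that finitely many of the hats $\varphi_t$, all as late as we wish, approximate any nonnegative continuous function.

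\begin{lemma}\label{lem:finite}
Let $g:[-1,1]\to[0,\infty)$ be continuous, $\varepsilon>0$, and $T\in\No$. There is a finite set $F\subset\{T,T+1,\ldots\}$ such that $\|g-\sum_{t\in F}\varphi_t\|_\infty\le\varepsilon$.
\end{lemma}
\begin{proof}
For $N\in\N$, the function
\[
    G_N:=\sum_{k=-N}^{N}\lfloor Ng(k/N)\rfloor\,\Lambda_{k/N,\,1/N}
\]
is affine between consecutive grid points $k/N$. Its value at $k/N$ is $\lfloor Ng(k/N)\rfloor/N$, which is within $1/N$ of $g(k/N)$. By uniform continuity of $g$, we can fix $N$ with $\|g-G_N\|_\infty\le\varepsilon/2$.

The coefficients are nonnegative integers, so $G_N$ is a plain sum of finitely many hats, say $n$, listed with repetitions. By Lemma~\ref{lem:return}, there are times $T\le t_1<\cdots<t_n$ such that $\varphi_{t_i}$ is uniformly within $\varepsilon/(2n)$ of the $i$-th hat in the list. Take $F:=\{t_1,\ldots,t_n\}$, which is empty if $n=0$.
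\end{proof}

We now apply the lemma repeatedly, each time removing about half of what is left.

\begin{theorem}\label{thm:series}
For every continuous $g:[-1,1]\to(0,\infty)$ there is $u\in\{0,1\}^{\No}$ such that $S^u_t\to g$ uniformly as $t\to\infty$.
\end{theorem}
\begin{proof}
Start with $g_0:=g$ and $T_0:=0$. Given a continuous $g_n>0$ and a time $T_n$, apply Lemma~\ref{lem:finite} to $g_n/2$, with $\varepsilon=\frac14\min g_n>0$ and $T=T_n$. The resulting set $F_n$ lies in $[T_n,T_{n+1})$ for some integer $T_{n+1}>T_n$, and
\[
    g_{n+1}:=g_n-\sum_{t\in F_n}\varphi_t\qquad\text{satisfies}\qquad 0<\tfrac14g_n\le g_{n+1}\le\tfrac34g_n,
\]
so the construction continues. Let $u$ be the indicator sequence of $\bigcup_nF_n$. Then $g-S^u_{T_n}=g_n>0$ for every $n$. Since the hats are nonnegative, $g-S^u_t$ is nonincreasing in $t$, and therefore
\[
    0\le g-S^u_t\le g_n\le(3/4)^n\|g\|_\infty\qquad\text{for all }t\ge T_n.\qedhere
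\]
\end{proof}

\end{document}
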